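# Coset Shaping: The Exact Loss to Sphere Shaping at High Modulation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset shaping transmits the least-energy PAM sequence in a coset of a binary linear code. We determine how close it can come to sphere shaping of the same length and rate. Assume Gray mapping, let the block length $n$ and the rate per signal tend to infinity, and let the shaping code have dimension at least proportional to $n$. Then every shaping code loses at least $(1-\gamma)/\ln 2-o(1)\approx0.61$ bit per block, where $\gamma$ is Euler's constant, and random linear codes attain this loss. The same method shows that the normalized second moment of every $n$-dimensional lattice exceeds that of a ball by a factor of at least $1+(2(1-\gamma)-o(1))/n$. This matches Zador's upper bound for unstructured quantizers. For fixed $2^m$-PAM with any mapping and a limiting rate in $(1,m)$, we prove that the least loss stays between two positive constants, but we do not find its value.

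## I. Introduction

Replacing a cubic constellation by a spherical one saves up to 1.53 dB of signal energy. At a given length and rate, the best choice is the set of least-energy sequences. This is *sphere shaping*, which is implemented by shell mapping or enumerative coding [2], [3].

*Voronoi shaping* [4] and *trellis shaping* [5] instead select one point from each coset of a group, so that the receiver only computes a syndrome. Bocharova, Bollauf, and Kudryashov [1] proposed *coset shaping*, in which the group is a subcode of a binary error-correcting code. They express the gap to capacity through a normalized second moment (NSM). They leave open whether their shaping region tends to a sphere as the length and the modulation order grow.

The closest earlier results concern quantization. The NSM $G_n^\circ$ of the $n$-dimensional ball is a lower bound for every quantizer. Zador's random quantizers [6] achieve $G_n^\circ(1+(2(1-\gamma)+o(1))/n)$, and Conway and Sloane [7] conjectured a lower bound lying between these two. The NSM of good lattices tends to $1/(2\pi e)$ [8]. Ordentlich [9] showed that random lattices achieve $G_n^\circ(1+O(1/n))$, and that random binary linear codes come within an additive constant of the corresponding bound on Hamming distortion. To our knowledge, it has remained open whether a carefully designed code or lattice can remove the last term. A similar constant gap between a geometric converse and random coding appears in Gaussian channel coding [10].

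We show that this term cannot be removed. For Gray mapping, unbounded rate per signal, and a shaping dimension at least proportional to the length, Theorem 1 gives the exact asymptotic loss of coset shaping. It also shows that, for every code, at least a fraction $1/e-o(1)$ of the shaped sequences lie outside the sphere. Theorem 2 proves the same lower bound for lattices. Theorem 3 gives an unspecified positive loss at a fixed modulation order.

The converse randomizes one fine binary digit in many signals. The energies of the competing sequences then move like correlated Gaussian variables. A correlation inequality shows that a low-energy sequence is asymptotically no more likely to exist than if the competitors were independent. The idea that invariance under random displacements leads to Poisson statistics comes from particle systems [11], [12].

Sections II and III fix the notation and describe the two shapers. Section IV contains the main theorem and its proof. Section V treats Voronoi shaping and fixed modulation order.

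## II. Preliminaries

### A. Notation

Addition over $\mathbb F_2$ is written $\oplus$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Euler's constant is $\gamma=0.5772\ldots$ The letters $c,C$ denote positive constants independent of $n$. Limits are taken as $n\to\infty$ unless stated otherwise.

We write $n$ for the number of PAM signals and $k$ for the dimension of the shaping code. These are $n_{\rm s}$ and $k_{\rm sh}$ in [1].

### B. Modulation and Mapping

Let $M=2^m$ and $\mathcal X=\{\pm1,\pm3,\dots,\pm(M-1)\}$. A *mapping* is a bijection $\mathbb F_2^m\to\mathcal X$, applied to each signal. We identify sequences in $\mathcal X^n$ with their labels, so that $\boldsymbol x\oplus\boldsymbol c$ is defined.

Every signal has a unique expansion

$$x=\sum_{j=0}^{m-1}2^js_j,\qquad s_j\in\{\pm1\}.\tag{1}$$

Under the binary reflected Gray mapping, the label $(g_1,\dots,g_m)$ has digits $s_{m-l}=-(-1)^{g_1\oplus\cdots\oplus g_l}$. Hence *adding a fixed label multiplies each digit by a fixed sign*. This is the only property of Gray mapping that we use.

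## III. Coset Shaping and Sphere Shaping

Put $S=M^n2^{-k}$ and $R=m-k/n$, so that $S=2^{nR}$.

**Definition 1.** Let $\mathcal C\subseteq\mathbb F_2^{mn}$ have $2^k$ elements, and let $\boldsymbol U$ be uniform on $\mathcal X^n$. The sequences $\boldsymbol U\oplus\boldsymbol c$, $\boldsymbol c\in\mathcal C$, are the *candidates*. The average shaped energy is

$$E(\mathcal C)=\mathbb E\min_{\boldsymbol c\in\mathcal C}\|\boldsymbol U\oplus\boldsymbol c\|^2 .$$

The *sphere shaper* consists of $S$ least-energy points of $\mathcal X^n$. Its average energy is $E_{\rm sph}$.

A linear $\mathcal C$ has $S$ cosets, so the two shapers have the same rate $R$. The quantity $E(\mathcal C)$ is the transmit energy of the scheme in [1], averaged over its random shift. It is also the energy without a shift when all amplitude bits are systematic.

Each candidate is uniform on $\mathcal X^n$. Therefore, for every $\mathcal B\subseteq\mathcal X^n$,

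$$\mathbb E\,\#\{\text{candidates in }\mathcal B\}=|\mathcal B|/S.\tag{2}$$

The union bound now gives $E(\mathcal C)\ge E_{\rm sph}$.

**Example 1.** Take 4-PAM, $n=3$, and the repetition code on the amplitude bits, as in [1, Example 3]. The selected amplitudes are $(1,1,1)$ and the permutations of $(3,1,1)$. Thus $E(\mathcal C)=E_{\rm sph}=9$, and a short code can have no loss at all.

For $1<R<m$, choose $\lambda>0$ so that the Maxwell–Boltzmann distribution $q(x)=e^{-\lambda x^2}/Z$ on $\mathcal X$ has entropy $R$ bits. Let $\mu$ and $v$ be the mean and variance of $\xi=\lambda X^2$, where $X\sim q$. Then $S=Z^ne^{n\mu}$.

**Definition 2.** The *level* of a sequence is

$$L(\boldsymbol x)=\lambda\|\boldsymbol x\|^2-n\mu-w_n,\qquad w_n=\tfrac12\ln(2\pi nv).$$

We write $L_{\min}$ for the least level of a candidate, and $A(u)=|\{\boldsymbol x:L(\boldsymbol x)\le u\}|/S$.

With this normalization,

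$$1/S=\sqrt{2\pi nv}\;e^{L(\boldsymbol x)}q^n(\boldsymbol x)\quad\text{for all }\boldsymbol x.\tag{3}$$

## IV. Asymptotic Analysis

The parameters $m$ and $k$ may depend on $n$. We consider two regimes.

- **(H)** The mapping is Gray, $R\to\infty$, and $k\ge\rho n$ for a fixed $\rho>0$. The rate may grow arbitrarily slowly.
- **(F)** The order $M\ge4$ and an arbitrary mapping are fixed, and $R\to R_0\in(1,m)$.

**Theorem 1.** *Assume* (H).

*(a) For every sequence of sets $\mathcal C$ of size $2^k$, linear or not,*

$$E(\mathcal C)\ge E_{\rm sph}+\frac{1-\gamma-o(1)}{\lambda}\ge E_{\rm sph}\Big(1+\frac{2(1-\gamma)-o(1)}n\Big).$$

*With probability at least $1/e-o(1)$, the selected sequence has larger energy than every point of the sphere shaper.*

*(b) The average of $E(\mathcal C)$ over all linear codes of dimension $k$ is $E_{\rm sph}+(1-\gamma+o(1))/\lambda$. If also $k/n\to\infty$, this equals $E_{\rm sph}(1+(2(1-\gamma)+o(1))/n)$.*

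We first describe $q$ in the two regimes. In (H) the entropy of $q$ diverges, so $\lambda\to0$. Since $q(x)\le e^{\lambda M^2}/M$, we also have $\lambda M^2\ge(k/n)\ln2$.

It suffices to argue along subsequences, so we assume $M\sqrt\lambda\to a\in(0,\infty]$. By Riemann sums, $\sqrt\lambda X$ converges in law, with all its moments, to the density proportional to $e^{-y^2}$ on $(-a,a)$. In particular, $\xi$ has a limit law with a density. Moreover $0<\lim\mu\le1/2$, and $\lim\mu=1/2$ if $k/n\to\infty$.

In (F), $\lambda$ has a finite positive limit. In both regimes, $v$ is bounded away from zero and $\mathbb E\xi^3$ is bounded.

**Lemma 1.** *In both regimes, the following hold for large $n$.*

*(i) If $\mathcal B\subseteq\mathcal X^n$ is determined by the first $\lfloor n/2\rfloor$ signals, then for every $u$,*

$$|\{\boldsymbol x\in\mathcal B:L(\boldsymbol x)\le u\}|/S\le Ce^uq^n(\mathcal B).$$

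*(ii) $A(u)\ge e^u/C$ for $0\le u\le\sqrt n$.*

*In regime* (H), *moreover, $A(u)\to e^u$ for every fixed $u$.*

*Proof.* Under $q^n$, condition on the first $\lfloor n/2\rfloor$ signals. By the Berry–Esseen theorem, $L$ lies in any unit interval with probability at most $C/\sqrt n$. Summing (3) over the unit intervals below $u$ gives (i).

Let $\nu_n$ be $\sqrt{2\pi nv}$ times the law of $L$ under $q^n$. Then $A(u)=\int_{(-\infty,u]}e^w\,d\nu_n(w)$. The Berry–Esseen theorem gives a constant $C_1$ with $\nu_n([u-C_1,u])\ge1$ for $0\le u\le\sqrt n$. This proves (ii).

For the last claim we use the standard proof of the local limit theorem [13]. Let $\chi_n$ be the characteristic function of $\xi-\mu$. For each $T$ there is $c>0$ such that $|\chi_n(\theta)|\le e^{-c\theta^2}$ on $[-T,T]$ for large $n$. Near zero this follows from the moment bounds. Away from zero it follows from uniform convergence to the characteristic function of a density.

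If $g$ is continuous and integrable and its Fourier transform $\hat g$ is supported in $[-T,T]$, then

$$\int g\,d\nu_n=\frac{\sqrt{2\pi nv}}{2\pi}\int\hat g(\theta)e^{-i\theta w_n}\chi_n(\theta)^n\,d\theta\longrightarrow\hat g(0)=\int g .$$

Here we substitute $\theta=\tau/\sqrt{nv}$ and use dominated convergence.

Apply this to $g(w)=e^{i\theta_0w}h(w)$, where $h(w)=(\sin^2w+\sin^2\sqrt2w)/w^2>0$. By Lévy's continuity theorem, $h\,d\nu_n$ converges weakly to $h\,dw$. So $\nu_n$ converges to Lebesgue measure on bounded intervals. Part (i) controls the lower tail, and $A(u)\to e^u$ follows. ∎

The next lemma is a one-sided form of Šidák's inequality [14]. It is closely related to the correlation inequalities for centered sets of Szarek and Werner [15] and Nakamura and Tsuji [16]. Centering by an exponential tilt is also used in work on the weak simplex conjecture [17]. We claim no novelty for the lemma, and include a direct proof.

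The function $r\mapsto r+\varphi(r)/\Phi(r)$ increases from $0$ to $\infty$. Denote its inverse by $r(t)$.

**Lemma 2.** *Let $(Y_1,\dots,Y_J)$ be a centered Gaussian vector with unit variances and arbitrary correlations. For $t_1,\dots,t_J>0$,*

$$\Pr(Y_j\le t_j\text{ for all }j)\ge\prod_j\Phi(r(t_j)).$$

*Proof.* Write $Y_j=\langle\boldsymbol e_j,\boldsymbol x\rangle$, where the $\boldsymbol e_j$ are unit vectors and $\boldsymbol x$ has the standard Gaussian law $\Gamma$ on $\mathbb R^J$. For a convex set $\mathcal K$ with $0$ in its interior, define

$$\Psi(\mathcal K)=\min_{\boldsymbol\theta}\int_{\mathcal K}e^{\langle\boldsymbol\theta,\boldsymbol x\rangle}d\Gamma .$$

The integral tends to infinity with $\|\boldsymbol\theta\|$, so the minimum is attained. At the minimizer, the tilted measure has mean zero. Also $\Psi(\mathbb R^J)=1$ and $\Psi(\mathcal K)\le\Gamma(\mathcal K)$.

By induction it suffices to prove, for $\mathcal H=\{\langle\boldsymbol e,\boldsymbol x\rangle\le t\}$ with $\|\boldsymbol e\|=1$ and $r=r(t)$, that

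$$\Psi(\mathcal K\cap\mathcal H)\ge\Phi(r)\Psi(\mathcal K).$$

Let $\boldsymbol\theta$ be the minimizer for $\mathcal K\cap\mathcal H$. Draw $\boldsymbol x$ from the law proportional to $e^{\langle\boldsymbol\theta,\boldsymbol x\rangle}d\Gamma$ on $\mathcal K$, and put $Y=\langle\boldsymbol e,\boldsymbol x\rangle$. Then

$$\Psi(\mathcal K\cap\mathcal H)\ge\Pr(Y\le t)\Psi(\mathcal K),\qquad\mathbb E[Y\mid Y\le t]=0 .$$

Marginals of log-concave functions are log-concave [18]. Hence $Y$ has density $f(y)\varphi(y-t+r)$ with $f$ log-concave.

Let $\nu$ be the law $N(t-r,1)$ conditioned on $(-\infty,t]$. Its mean is zero by the definition of $r$. With $\bar f=\int f\,d\nu>0$, we obtain

$$\int(f(y)-\bar f)(y-y_0)\,d\nu(y)=0\quad\text{for every }y_0.\tag{4}$$

Suppose that $f(y_1)>\bar f$ for some $y_1>t$. The set $\{f>\bar f\}$ is an interval containing $y_1$, and it cannot contain all of $(-\infty,t]$. So for some $y_0\le t$, the integrand in (4) is nonnegative on $(-\infty,t]$. It follows that $f=\bar f$ almost everywhere on this half-line. Log-concavity then gives $f(y_1)\le\bar f$, a contradiction.

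Thus $\Pr(Y>t)\le\bar f\,\bar\Phi(r)$, while $\Pr(Y\le t)=\bar f\,\Phi(r)$. Hence $\Pr(Y\le t)\ge\Phi(r)$. ∎

As $t\to\infty$, we have $0\le\bar\Phi(r)-\bar\Phi(t)\le\varphi(r)^2/\Phi(r)=o(\bar\Phi(r))$. There is therefore a function $\eta\ge0$, with $\eta(T)\to0$ as $T\to\infty$, such that

$$\Phi(r(t))\ge\exp\{-(1+\eta(T))\bar\Phi(t)\}\quad\text{for }t\ge T.\tag{5}$$

**Lemma 3.** *Fix $u\in\mathbb R$, $\sigma\ge1$, and a sequence $\delta_n\to0$. For each $n$, consider a countable family*

$$L_j=B_j+\langle\boldsymbol a_j,\boldsymbol s\rangle,$$

*where $\boldsymbol s$ is a uniform sign vector independent of the random family $(B_j,\boldsymbol a_j)_j$. Call $j$ regular if*

$$\sigma^2/2\le\|\boldsymbol a_j\|^2\le2\sigma^2,\qquad\|\boldsymbol a_j\|_\infty\le\delta_n,\qquad\sigma^2/4\le B_j-u\le2\sigma^2 .$$

*Let $\Lambda$ be the expected number of $j$ with $L_j\le u$, and $\Lambda'$ the expected number of irregular ones among them. Then*

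$$\Pr(L_j>u\text{ for all }j)\ge e^{-(1+\eta(\sigma/6))\Lambda}-\Lambda'-o(1).$$

*Proof.* Condition on $(B_j,\boldsymbol a_j)_j$, and write $\eta=\eta(\sigma/6)$. For regular $j$, the threshold $t_j=(B_j-u)/\|\boldsymbol a_j\|$ lies in $[\sigma/6,3\sigma]$. By the Berry–Esseen theorem, the conditional probability $p_j$ of $L_j\le u$ is $\bar\Phi(t_j)+o(1)$, uniformly. Thus $p_j\ge p_0=\bar\Phi(3\sigma)/2$ for large $n$.

Let $W$ be the sum of $p_j$ over regular $j$. Let $P$ be the conditional probability that $L_j>u$ for all regular $j$. Fix $b>0$. We claim that, uniformly on $\{W\le b\}$,

$$P\ge e^{-(1+\eta)W}-o(1).$$

On this event there are at most $b/p_0$ regular indices. From any sequence of counterexamples, extract a subsequence along which their number, their thresholds, and the Gram matrix of the vectors $\boldsymbol a_j/\|\boldsymbol a_j\|$ converge.

By Lindeberg's theorem, the variables $-\langle\boldsymbol a_j,\boldsymbol s\rangle/\|\boldsymbol a_j\|$ converge jointly to a Gaussian vector with unit variances. The boundary of the limiting event has probability zero, even if the covariance is singular. Lemma 2 and (5) then give a contradiction, which proves the claim.

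For every value of $W$ we thus have $P\ge e^{-(1+\eta)W}-e^{-b}-o(1)$. Take expectations, apply Jensen's inequality with $\mathbb EW\le\Lambda$, and let $b\to\infty$. The irregular indices reduce the probability by at most $\Lambda'$. ∎

We now turn to random codes. The Poisson limit below is a binary counterpart of Rogers' result for random lattices [19]. The tail estimate is a second-moment bound, as in [9].

**Lemma 4.** *Let $\mathcal C$ be a uniformly random linear code of dimension $k$. In both regimes, for $u_0\ge0$,*

$$\limsup_n\int_{u_0}^\infty\Pr(L_{\min}>u)\,du\le Ce^{-u_0}.$$

*In regime* (H), *$\Pr(L_{\min}>u)\to\exp(-e^u)$ for every $u$.*

*Proof.* Take a uniformly random affine map $\mathbb F_2^{mn}\to\mathbb F_2^{mn-k}$. It is onto with probability at least $1-2^{-k}$. On that event, its zero set is a uniform coset of a uniform code. Its values at affinely independent points are independent and uniform.

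Let $N_u$ be the number of its zeros in $\mathcal B_u=\{L\le u\}$.

*The tail.* Pairwise independence and Chebyshev's inequality give $\Pr(N_u=0)\le1/A(u)$. Hence $\Pr(L_{\min}>u)\le2/A(u)$. By Lemma 1(ii) and monotonicity of $A$, the integral over $[u_0,n^3]$ is at most $Ce^{-u_0}+o(1)$.

For $n^3\le u<\max L$, the set $\mathcal B_u$ contains every sequence whose amplitudes are at most $\sqrt{u/(n\lambda)}$, and this number is less than $M-1$. Since $S^{1/n}=Ze^\mu\le C/\sqrt\lambda$, we get $A(u)\ge(cu/n)^{n/2}$. This range contributes $o(1)$. For $u\ge\max L$, the integrand is zero.

*Linear dependencies.* Assume (H) and fix $u$. For independent uniform points $\boldsymbol X,\boldsymbol X'$ of $\mathcal B_u$, put

$$\beta=\max_{\boldsymbol z}\Pr(\boldsymbol X\oplus\boldsymbol X'\oplus\boldsymbol z\in\mathcal B_u).$$

We show that $\beta\to0$. By (3) and Lemma 1, $1/|\mathcal B_u|\le C\sqrt n\,q^n(\boldsymbol x)$ on $\mathcal B_u$. Therefore

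$$\beta\le Cn\max_{\boldsymbol z}\sum_{\boldsymbol x,\boldsymbol x'}q^n(\boldsymbol x')\sqrt{q^n(\boldsymbol x)\,q^n(\boldsymbol x\oplus\boldsymbol x'\oplus\boldsymbol z)}=Cn\Big(\max_z\kappa(z)\Big)^n .$$

Here $\kappa(z)=\mathbb E\sqrt{q(X'')/q(X)}$, where $X,X'\sim q$ are independent and $X''=X\oplus X'\oplus z$. Since $\mathbb E[q(X'')/q(X)]=1$,

$$\mathbb E\Big(\sqrt{q(X'')/q(X)}-1\Big)^2=2-2\kappa(z).$$

Suppose that $\max_z\kappa(z)\to1$ along a subsequence. For a maximizing $z$, the ratio $q(X'')/q(X)$ then tends to 1 in probability. By symmetry, so does $q(X'')/q(X')$. Hence $\lambda X^2-\lambda X'^2\to0$ in probability, which is impossible because $\xi$ has a nondegenerate limit. So $\beta\to0$.

*The moments.* An ordered $j$-tuple of distinct points of $\mathcal B_u$ contributes $S^{-d}$ to the $j$th factorial moment of $N_u$, where $d$ is the size of a maximal affinely independent subset. The tuples with $d=j$ contribute $(1+o(1))A(u)^j$.

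If $d<j$, every remaining point is a sum of an odd number, at least three, of the $d$ independent points. There are at most $C_j\beta|\mathcal B_u|^d$ such tuples, and they contribute $o(1)$.

The factorial moments therefore tend to $e^{uj}$. So $N_u$ converges in law to a Poisson variable with mean $e^u$. ∎

*Proof of Theorem 1.* The main step is to show that, for every sequence of sets $\mathcal C$ and every $u$,

$$\liminf_n\Pr(L_{\min}>u)\ge\exp(-e^u).\tag{6}$$

Fix $\sigma\ge1$. Let $j$ be the least nonnegative integer with $\varepsilon=2^j\sqrt\lambda\ge n^{-1/4}$. Then $\varepsilon\to0$. Also $j\le m-1$ for large $n$, because $M\sqrt\lambda$ is bounded below. Put

$$K=\lceil\sigma^2/(4\mu\varepsilon^2)\rceil=O(\sqrt n).$$

For $i\le K$, separate digit $j$ of the $i$th signal in (1), writing $x_i=y_i+2^js_i$. Then

$$L(\boldsymbol x)=B+D,\qquad D=\sum_{i\le K}a_is_i,\qquad a_i=2\varepsilon\sqrt\lambda\,y_i,$$

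where $B$ and $\boldsymbol a$ do not depend on the $K$ separated digits.

The digits of $\boldsymbol U\oplus\boldsymbol c$ are those of $\boldsymbol U$ multiplied by fixed signs. After these signs are absorbed into $\boldsymbol a$, the levels of all candidates have the form required in Lemma 3. The common vector $\boldsymbol s$ consists of the separated digits of $\boldsymbol U$. By (2), $\Lambda=A(u)\to e^u$.

To estimate $\Lambda'$, take $\delta_n=\varepsilon^{1/4}$ and first let $\boldsymbol x\sim q^n$. Since $|\sqrt\lambda y_i-\sqrt\lambda x_i|=\varepsilon$,

$$\mathbb E\|\boldsymbol a\|^2\to\sigma^2,\qquad\sum_{i\le K}\mathbb Ea_i^4=O(\varepsilon^2).$$

Thus $\|\boldsymbol a\|^2\to\sigma^2$ in probability, and $\|\boldsymbol a\|_\infty\le\delta_n$ with probability tending to one.

Given the $y_i$, the digits $s_i$ are independent with means $-\tanh a_i$. So the conditional mean of $D$ tends to $-\sigma^2$ in probability, and its conditional variance is at most $\|\boldsymbol a\|^2$. Chebyshev's inequality gives

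$$q^n(|D+\sigma^2|>\sigma^2/2)\le4/\sigma^2+o(1).$$

All these events depend only on the first $K$ signals. If $|D+\sigma^2|\le\sigma^2/2$ and $u-\sigma^2/4<L\le u$, then $B-u\in[\sigma^2/4,3\sigma^2/2]$. By (2) and Lemma 1(i),

$$\Lambda'\le Ce^u\big(4/\sigma^2+e^{-\sigma^2/4}+o(1)\big),$$

with $C$ independent of $\sigma$. Apply Lemma 3, let $n\to\infty$, and then let $\sigma\to\infty$. This proves (6).

It remains to compare means. The function $\exp(-e^u)$ is the tail of the logarithm of a unit exponential variable, and this logarithm has mean $-\gamma$. The lower tail of $L_{\min}$ satisfies $\Pr(L_{\min}\le u)\le A(u)\le Ce^u$. So (6) and Fatou's lemma give

$$\mathbb EL_{\min}\ge-\gamma-o(1).$$

For a random linear code, Lemma 4 gives $\mathbb EL_{\min}\to-\gamma$.

The level of a uniform point of the sphere shaper has distribution function $\min\{1,A(u)\}$. By Lemma 1, its mean tends to $\int_{-\infty}^0ue^u\,du=-1$, and its maximum tends to $0$.

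The difference of the two means is $\lambda(E(\mathcal C)-E_{\rm sph})$, and $\lambda E_{\rm sph}=n\mu(1+o(1))$. The limits of $\mu$ noted above now give all the energy statements. Letting $u\downarrow0$ in (6) gives the probability $1/e$. ∎

### A. Discussion of the Asymptotic Loss

By Lemma 1, a sphere shaper with $\lfloor\alpha S\rfloor$ points has mean level $\ln\alpha-1+o(1)$. Its energy matches that of the best coset shaper when $\alpha=e^{1-\gamma}\approx1.53$. In regime (H), sphere shaping therefore carries $(1-\gamma)/\ln2+o(1)\approx0.61$ more bit per block at equal energy.

To state the result in terms of the NSM, surround each selected point of a linear code by a cube of side 2. The resulting shaping region has NSM

$$G(\mathcal C)=\frac{E(\mathcal C)/n+1/3}{4^{R+1}}.$$

This is the NSM of the shaping region itself, without the noise ball that is added to it in [1].

**Corollary 1.** *In regime* (H), *every sequence of linear shaping codes satisfies*

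$$2\pi e\,G(\mathcal C)\ge1+\frac{\ln(\pi n)-2\gamma-o(1)}n.\tag{7}$$

*The bound is attained by suitable codes when $k=n^2$ and $m$ grows fast enough.*

*Proof.* Let $G_{\rm sph}\ge G_n^\circ$ be the corresponding NSM of the sphere shaper. Since $E_{\rm sph}/n\to\infty$, Theorem 1 gives

$$G(\mathcal C)/G_{\rm sph}\ge1+(2(1-\gamma)-o(1))/n.$$

By Stirling's formula,

$$2\pi e\,G_n^\circ=\frac{2e\,\Gamma(n/2+1)^{2/n}}{n+2}=1+\frac{\ln(\pi n)-2+o(1)}n,$$

where $\Gamma$ now denotes the gamma function. This proves (7).

If $k=n^2$ and $n$ is large, the ball of volume $(2M)^n2^{-k}$ lies inside $[-M,M]^n$. Hence $G_{\rm sph}\to G_n^\circ$ as $m\to\infty$ with $n$ fixed. Choose $m$ so that $G_{\rm sph}/G_n^\circ=1+o(1/n)$ and $R\to\infty$, and apply Theorem 1(b). ∎

## V. Bounds for Voronoi Shaping and for Fixed Modulation Order

### A. Voronoi Shaping

Let $\mathcal P\subset\mathbb R^n$ be a finite union of cosets of a full-rank lattice, with $d$ points per unit volume. For $\boldsymbol X$ uniform modulo that lattice, put

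$$G(\mathcal P)=\frac{d^{2/n}}n\,\mathbb E\min_{\boldsymbol p\in\mathcal P}\|\boldsymbol X-\boldsymbol p\|^2 .$$

When $\mathcal P$ is a lattice, this is the NSM of its Voronoi region.

**Theorem 2.** *Uniformly over all such sets $\mathcal P$,*

$$G(\mathcal P)\ge G_n^\circ\Big(1+\frac{2(1-\gamma)-o(1)}n\Big).$$

*Proof.* Take any sequence of such sets. Scale each so that the ball of radius $\sqrt n$ has volume $1/d$. Give $\boldsymbol p$ the level $(\|\boldsymbol X-\boldsymbol p\|^2-n)/2$. The expected number of levels at most $u$ is $(1+2u/n)_+^{n/2}$, which is at most $e^u$ and tends to $e^u$.

Write $\boldsymbol X=\boldsymbol X_0+\varepsilon\boldsymbol s$, where $\varepsilon=\sigma/\sqrt n$, $\boldsymbol X_0$ is uniform on a fundamental domain, and $\boldsymbol s$ is an independent uniform sign vector. The levels have the form in Lemma 3, with $\boldsymbol a_{\boldsymbol p}=\varepsilon(\boldsymbol X_0-\boldsymbol p)$.

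Modulo the lattice, $\boldsymbol X$ is uniform and independent of $\boldsymbol s$. So $\Lambda'/\Lambda$ is the probability of irregularity when $\boldsymbol z=\boldsymbol X-\boldsymbol p$ is uniform in the ball of radius $\sqrt{n+2u}$, independently of $\boldsymbol s$.

Under this law, $\boldsymbol a=\varepsilon(\boldsymbol z-\varepsilon\boldsymbol s)$ satisfies $\|\boldsymbol a\|^2\to\sigma^2$ in probability and $\sum_i\mathbb Ea_i^4=O(1/n)$. The variable $\langle\boldsymbol a,\boldsymbol s\rangle=\varepsilon\langle\boldsymbol z,\boldsymbol s\rangle-\sigma^2$ has mean $-\sigma^2$ and variance at most $\sigma^2+o(1)$. With $\delta_n=n^{-1/8}$, the argument used for Theorem 1 gives

$$\Lambda'\le e^u\big(4/\sigma^2+e^{-\sigma^2/4}+o(1)\big).$$

Lemma 3 again yields (6), and hence $\mathbb EL_{\min}\ge-\gamma-o(1)$. The mean squared distance to $\mathcal P$ is therefore at least $n-2\gamma-o(1)$. The mean squared norm in the ball of radius $\sqrt n$ is $n^2/(n+2)=n-2+o(1)$. Taking the ratio proves the theorem. ∎

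Thus Zador's bound [6] is tight through the term of order $1/n$, and the Voronoi region of every lattice also satisfies (7).

### B. Fixed Modulation Order

For fixed $M$ there is no fine digit to randomize. A different argument still separates the two shapers.

**Theorem 3.** *Assume* (F). *There are $c,C>0$, depending only on $M$ and $R_0$, such that for large $n$ every set $\mathcal C$ of size $2^k$ satisfies $E(\mathcal C)\ge E_{\rm sph}+c$, and some linear code satisfies $E(\mathcal C)\le E_{\rm sph}+C$.*

*Proof.* The upper bound follows from Lemma 4 and Lemma 1(i). We prove the lower bound.

All energies lie in $n+8\mathbb Z$. Let $t$ be the largest energy in the sphere shaper, and let $N(s)$ be the number of candidates with energy at most $s$. By (2),

$$E(\mathcal C)-E_{\rm sph}=8\sum_{s\in n+8\mathbb Z}\big[\min\{1,\mathbb EN(s)\}-\Pr(N(s)\ge1)\big].$$

Every term is nonnegative. Keeping $s=t$ and $s=t-8$ gives

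$$E(\mathcal C)-E_{\rm sph}\ge8\Pr(N(t)=0)+8\Pr(N(t-8)\ge2).\tag{8}$$

Suppose that the left side tends to zero along a subsequence.

Put $\alpha=\frac13\lim q(M-1)>0$ and $J=\lceil2/\alpha\rceil$. Call a sequence *good* if its energy lies in $[t-b,t]$ and at least $2\alpha n$ of its signals equal $M-1$.

By Lemma 1(ii), the level corresponding to $t$ is bounded above. Lemma 1(i), equation (3), and Hoeffding's inequality show that the expected number of candidates with energy at most $t$ that are not good is at most $Ce^{-\lambda b}+o(1)$. Fix $b$ so that this is less than $1/(8J)$ for large $n$.

Now run a random walk on $\boldsymbol U$. Each step picks a uniform position and redraws its label uniformly, so the uniform law is preserved. At each of the times $0,T,\dots,(J-1)T$, record a word $\boldsymbol c$ that gives the least energy. Since $\Pr(N(t)=0)\to0$, all the recorded candidates are good when recorded with probability at least $7/8-o(1)$.

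We have $t/n\le\mathbb E_qX^2+o(1)$, and $\lim\mathbb E_qX^2<(M^2-1)/3$. So, over any bounded number of steps, the energy of an initially good candidate has bounded increments whose conditional means exceed a positive constant. By Azuma's inequality, we can fix $T$ so that its energy exceeds $t$ after $lT$ steps with probability at least $1-1/(8J^2)$, for each $1\le l<J$.

With probability at least $1/2$, the $J$ recorded words are therefore distinct and were good when recorded. At time $(J-1)T$, each of their candidates then has energy at most $t+JTM^2$ and at least $\alpha n$ signals equal to $M-1$. As $J\alpha\ge2$, inclusion–exclusion shows that two of them both equal $M-1$ in at least $n/J^2$ common positions.

Run $T'=JTM^2$ further steps. With conditional probability at least $(2J^2M)^{-T'}$, each step picks a new common position and changes the signal to $1$ in both candidates. Each such step lowers both energies by at least 8, so both end at most $t-8$.

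The final $\boldsymbol U$ is uniform. Hence $\Pr(N(t-8)\ge2)\ge\frac12(2J^2M)^{-T'}$, which contradicts (8). ∎

## VI. Conclusion

In regime (H), the best coset shaper loses $1-\gamma+o(1)$ nats per block to sphere shaping. Random linear codes already attain this value, so code design can gain only $o(1)$ bits per block. Voronoi regions of lattices obey the same lower bound.

The error terms are not explicit, so we make no numerical claim about the short codes simulated in [1]. The exact loss at a fixed modulation order remains open. So does the question of whether another mapping can reduce the loss when the order grows.
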